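# How Many ADMM Iterations Does Graphical LASSO Based Model Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical LASSO for time series is computed by running the alternating direction method of multipliers (ADMM) for $T$ iterations, but its guarantees concern the exact minimizer. We determine how large $T$ must be when the dimension $p$ far exceeds the sample size $N$. For an ADMM parameter $\rho\ge1$, the answer is governed by $\rho+p/(N\rho)$. For every well-conditioned Gaussian process whose spectral estimate is entrywise accurate, ADMM started at the identity returns the empty graph, with high probability, until $T$ reaches a constant fraction of this number. For graphs with boundedly many edges, a constant multiple of it gives exact recovery from the averaged iterate, and the last iterate needs at most a further factor $\log^2p$. With the best $\rho$, the last iterate needs exactly order $\sqrt{p/N}$ iterations.

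## 1. Introduction

We study the computation needed to infer the conditional independence graph (CIG) of a $p$-dimensional stationary time series from $N$ samples. Jung, Hannak and Görtz [1] proposed a frequency-domain graphical LASSO (gLASSO) for this task. They compute it by a fixed number of ADMM iterations [2], an algorithm also used for the joint gLASSO [3]. Their analysis, like later ones [4, 5], concerns the exact minimizer. They regard the ADMM parameter $\rho$ as unimportant and set it to 100. We ask after how many iterations the output is the correct graph when $p\gg N$.

Existing convergence theory does not answer this. The general $O(1/T)$ bound [6] involves the squared distance to a primal-dual solution. Here that is typically of order $\rho p+p^2/(N\rho)$, which is at least $p^{3/2}/\sqrt N$. The linear rates of [7] require a Lipschitz gradient, which the gLASSO loss lacks. Rates for related algorithms [8, 9] use a priori eigenvalue bounds that deteriorate with $p$. The ADMM lower bounds in [7, 10] concern specially constructed instances. For sparse regression, by contrast, gradient methods reach statistical accuracy in logarithmically many steps [11].

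Our main contribution is a pair of bounds of order $\rho+p/(N\rho)$ for typical data (Theorem 3.3). The lower bound holds for every graph. It arises because the spectral estimate has rank at most $N$, so every coordinate vector lies close to its kernel. The upper bound gains a factor $p$ over the general one by applying the ADMM energy inequality separately to each connected component. To our knowledge, both bounds are new also for i.i.d. samples.

*Notation.* Let $[F]:=\{1,\dots,F\}$. For sequences $A[\cdot],B[\cdot]$ of scalars, vectors or matrices indexed by $f\in[F]$, put
$$\langle A,B\rangle:=\frac1F\sum_f\operatorname{Re}\operatorname{tr}\{A[f]^HB[f]\},\qquad \|A\|^2:=\langle A,A\rangle,\qquad \|A\|_1:=\sum_{i,j}\|A_{ij}\|.$$
A single matrix is the case $F=1$. Matrix products, functions and inequalities act separately on each $f$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest modulus of an entry. The submatrix with rows $J$ and columns $J'$ is $A_{J,J'}$, and $\Pi_J$ is the coordinate projector onto $J$. Finally, $a_+:=\max\{a,0\}$.

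## 2. Problem Formulation

Let $\mathbf x[n]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with summable autocorrelation. We require its spectral density matrix (SDM) to satisfy
$$I\preceq S(\theta)\preceq UI,\qquad\theta\in[0,1).\tag{1}$$
Put $\theta_f:=(f-1)/F$, $S[f]:=S(\theta_f)$ and $K[f]:=S[f]^{-1}$. The edge set $\mathcal E$ of the CIG consists of the pairs $\{i,j\}$, $i\neq j$, for which $(S^{-1}(\theta))_{ij}$ is not identically zero.

**Assumption 2.1.** Every edge satisfies $\|K_{ij}\|\ge\rho_{\min}$, where $0<\rho_{\min}\le1$.

**Assumption 2.2.** Every connected component of the CIG has at most $q$ nodes.

In [1] the graph has at most $s$ edges. This gives the stronger property that at most $q=2s$ nodes are non-isolated. We use a threshold $\eta$ and a regularization parameter $\lambda$ with
$$\eta:=\rho_{\min}/2,\qquad 0<\lambda\le\eta/(15q).\tag{2}$$
This includes the choice $\lambda=\rho_{\min}/(192s(2U+1)^2)$ made in [1] for compatibility constant 1.

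Let $D:=(\mathbf x[1],\dots,\mathbf x[N])$. For a real, even, summable window $w$, the Blackman–Tukey estimate is
$$\widehat S[f]=\tfrac1N DH_fD^T,\qquad (H_f)_{n,n'}=w[n-n']\,e^{-\mathrm j2\pi(n-n')\theta_f}.\tag{3}$$
As in [1], we work on the event
$$E:=\max_f\|\widehat S[f]-S[f]\|_\infty\le\lambda/2.\tag{4}$$
If the autocorrelation moment $\mu_x^{(h_1)}$ of [1], which bounds the bias of (3), is at most $\lambda/4$, then the tail bound quoted in [1] from [12] gives
$$\mathrm P\{E>\lambda/2\}\le 8p^2N^2\exp\big(-N\lambda^2/(512\|w\|_1^2U^2)\big).$$

Throughout, $c,C>0$ denote constants that depend only on $U,q,\rho_{\min},\lambda,F$ and $\|w\|_1$, and may change from line to line. The regime of interest is $C\log p\le N\le p/C$. We write
$$r:=p/N,\qquad \tau:=\rho+\frac r{\rho+1}.$$

## 3. Iteration Complexity of gLASSO for Time Series

The gLASSO of [1] minimizes $-\frac1F\sum_f\log\det X[f]+\langle\widehat S,X\rangle+\lambda\|X\|_1$ subject to $0\prec X[f]\preceq I$.

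### 3.1. ADMM Implementation

The updates use block thresholding, $(\mathcal S_\kappa(V))_{ij}:=(1-\kappa/\|V_{ij}\|)_+V_{ij}$, and the eigenvalue map
$$h(a):=\min\Big\{\frac{-a+\sqrt{a^2+4\rho}}{2\rho},\,1\Big\}.\tag{5}$$
Our dual variable $Y$ is $\rho$ times the scaled dual variable of [1]. The starting point is left open in [1]. We take the identity, and treat other starts in Section 4.

**Algorithm 1** (from [1]).

**Step 1:** Compute $\widehat S$ by (3).

**Step 2:** Starting from $Z^0=I$ and $Y^0=0$, compute for $k=0,\dots,T-1$
$$\begin{aligned}X^{k+1}&=h(A^k),\qquad A^k:=\widehat S+Y^k-\rho Z^k,\\ Z^{k+1}&=\mathcal S_{\lambda/\rho}(X^{k+1}+Y^k/\rho),\\ Y^{k+1}&=Y^k+\rho(X^{k+1}-Z^{k+1}).\end{aligned}$$

**Step 3:** Return $\widehat{\mathcal E}_T:=\{\{i,j\}:i\ne j,\ \|X^T_{ij}\|\ge\eta\}$.

The entry $Y_{ij}^{k+1}$ is the projection of $Y_{ij}^k+\rho X_{ij}^{k+1}$ onto the ball of radius $\lambda$. For $k\ge1$,
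$$\|Y^k_{ij}\|\le\lambda,\qquad\langle Y^k_{ij},Z^k_{ij}\rangle=\lambda\|Z^k_{ij}\|.\tag{6}$$

Put $\omega(a):=a+\rho h(a)$ and $m(a):=(1-\rho-a)_+$. From (5),
$$\omega=1/h-m,\qquad h(a)=1\iff a\le1-\rho.\tag{7}$$
The functions $\omega$ and $-\rho h$ are nondecreasing and sum to the identity, so $\omega$ is 1-Lipschitz.

The next proposition shows that the monotonicity of the $X$-update survives restriction to parts of the matrix.

**Proposition 3.1.** *Let $A,A'$ be Hermitian, $X=h(A)$, $W=\omega(A)$ and $J\subseteq[p]$.*

*(a) $\langle X-h(A'),W-\omega(A')\rangle\le-\|X-h(A')\|^2$.*

*(b) $\langle X_{J,J^c},W_{J,J^c}\rangle\le0$.*

*(c) If $0\prec K\preceq I$ commutes with $\Pi_J$, then $\langle\Pi_J(X-K),\Pi_J(W-K^{-1})\rangle\le-\|\Pi_J(X-K)\|^2$.*

*Proof.* For scalars, (a) follows from (7) and $0<h\le1$. For matrices, sum the scalar inequality over all pairs of eigenvalues of $A$ and $A'$, weighted by the squared moduli of the inner products of their eigenvectors.

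Part (b) is (a) with $A'=\Sigma A\Sigma$, where $\Sigma=I-2\Pi_J$.

For (c), put $\Delta=X-K$ and $M=m(A)\succeq0$. By (7), $MX=M$ and $K^{-1}-W=K^{-1}\Delta X^{-1}+M$. Hence
$$\operatorname{tr}\{\Pi_J(K^{-1}-W)\Delta\}=\operatorname{tr}\{\Pi_JK^{-1}\Delta X^{-1}\Delta\}+\operatorname{tr}\{M(I-K)\Pi_J\}.$$
The last term is nonnegative. The preceding one is at least $\operatorname{tr}\{\Pi_J\Delta^2\}$, since $\Pi_JK^{-1}\succeq\Pi_J$ and $X^{-1}\succeq I$. ∎

We combine this with the identity behind the standard ADMM convergence proof (cf. [2, App. A]). If $z^++u^+=x+u$ and $v:=u+x-z$, then expanding the squares gives
$$\|z^+\|^2+\|u^+\|^2=\|z\|^2+\|u\|^2-\|x-z\|^2+2\langle x,v\rangle-2\langle z^+,u^+\rangle.\tag{8}$$
By the Cauchy–Schwarz inequality,
$$\langle x,v\rangle\le0\quad\Longrightarrow\quad\|x\|\le\|z-u\|.\tag{9}$$
In Section 3.2, $z^+$ and $u^+$ denote $z$ and $u$ with $k$ replaced by $k+1$.

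### 3.2. Performance Analysis

We first record the properties of the data that we need. The remaining arguments are deterministic.

*Geometry of the data.* Let $P$ be the orthogonal projector onto the column space of $D$. If $p\ge CN$, then with probability at least $1-(p+2)e^{-N/2}$, for all $i$ and $f$,
$$P_{ii}\le\gamma:=\frac{64U}r,\qquad\|\widehat S[f]\|_2\le9U\|w\|_1r,\qquad\|\widehat S[f]e_i\|\le\sigma:=72U^{3/2}\|w\|_1\sqrt r.\tag{10}$$

To see this, note that by (1) the covariance of the vectorized $D$ lies between $I$ and $UI$. We use the Chernoff bounds $\mathrm P\{\chi_n^2\ge4n\}\le e^{-n/2}$ and $\mathrm P\{\chi_n^2\le n/4\}\le e^{-n/4}$.

Take a $1/(16\sqrt U)$-net of the unit sphere in $\mathbb R^N$ with at most $(48\sqrt U)^N$ points. For $p\ge CN$, all its points $a$ satisfy $p/4\le\|Da\|^2\le4Up$, except with probability $2e^{-N/2}$. All singular values of $D$ then lie in $[\sqrt p/4,\,3\sqrt{Up}]$. Except with probability $pe^{-N/2}$, every row of $D$ has squared norm at most $4UN$. Now (10) follows from $P=D(D^TD)^{-1}D^T$, $\|H_f\|_2\le\|w\|_1$ and $\widehat S=\widehat SP$.

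For the rest of this section we assume (4) and (10).

*Lower bounding $T$ for small $\rho$.* The iterates stay close to the identity for a long time, whatever the graph.

**Proposition 3.2.** *Put $g:=4\gamma$ and $\epsilon:=(\rho+1)g$. If $T\epsilon\le\lambda\le1/12$, then for $1\le k\le T$ the iterate $Z^k$ is diagonal and $\|I-X^k[f]\|_\infty\le g$ for all $f$.*

*Proof.* Assume the claim for $1,\dots,k$, where $0\le k<T$. We prove it for $k+1$.

(i) *The $Z$-iterates are nearly scalar.* Put $y_l:=\min\{\lambda,l\rho\}$ for $l\ge0$, and $y_{-1}:=0$. For $1\le l\le k$, the entries of $X_{ii}^l[\cdot]$ lie in $[1-g,1]$. The sequence $Y^l_{ii}[\cdot]$ is a positive combination of such sequences, so its smallest entry is at least $1-g$ times its largest. It equals $\rho\sum_{l'\le l}X_{ii}^{l'}$ until the projection first acts, and has norm $\lambda$ from then on.

Thus $(1-g)y_l\le\|Y_{ii}^l\|\le y_l$, and so $|Y^l_{ii}[f]-y_l|\le2\lambda g$. Since $\rho Z^l=\rho X^l+Y^{l-1}-Y^l$,
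$$\big|\rho(1-Z_{ii}^l[f])-(y_l-y_{l-1})\big|\le\rho g+4\lambda g\le\epsilon.\tag{11}$$
This holds trivially for $l=0$ as well.

(ii) *Kernel vectors remain approximate eigenvectors.* Fix $f$ and $i$, and let $\psi$ be the unit vector along $(I-P)e_i$. Then $\widehat S\psi=0$ and $1-\psi_i^2=P_{ii}\le\gamma$. Define a seminorm on Hermitian matrices by
$$\operatorname{sd}(A):=\min_{t\in\mathbb R}\|(A-tI)\psi\|.$$
The minimum is attained at $t=\psi^HA\psi$. Because $\omega$ is 1-Lipschitz, $\operatorname{sd}(\omega(A))\le\operatorname{sd}(A)$. Taking $t=Z^l_{ii}$ and using (11) gives $\rho\operatorname{sd}(Z^l)\le2\epsilon\sqrt\gamma$ for $l\le k$.

The updates imply
$$A^{l+1}=\omega(A^l)+\rho Z^l-2\rho Z^{l+1}.$$
As $\operatorname{sd}(A^0)=0$, we obtain $\operatorname{sd}(A^k)\le6k\epsilon\sqrt\gamma\le\sqrt\gamma/2$.

(iii) *The constraint $X\preceq I$ is nearly tight along $\psi$.* We have $Y^k\preceq\rho\sum_{l=1}^k(I-Z^l)$. Hence (11) yields
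$$t:=\psi^HA^k\psi\le(y_k+k\epsilon)+(\lambda+\epsilon-\rho)\le3\lambda-\rho\le\tfrac12-\rho.$$
By (7), $1-h(a)\le4(a-t)^2$ for every real $a$. So $G:=I-X^{k+1}$ satisfies $0\preceq G\preceq I$ and $\psi^HG\psi\le4\operatorname{sd}(A^k)^2\le\gamma$.

From $e_i=\psi_i\psi+Pe_i$ we get $\|G^{1/2}e_i\|\le2\sqrt\gamma$, that is, $G_{ii}\le g$. This holds for all $i$, and $G\succeq0$, so $\|G\|_\infty\le g$.

Finally, for $i\ne j$,
$$\|Y_{ij}^k+\rho X_{ij}^{k+1}\|=\rho\Big\|\sum_{l=1}^{k+1}X_{ij}^l\Big\|\le(k+1)\rho g\le\lambda.$$
Therefore $Z_{ij}^{k+1}=0$. ∎

*Lower bounding $T$ for large $\rho$.* For $J\subseteq[p]$, define the energy across the cut $(J,J^c)$ as
$$O_J^k:=\|Z^k_{J,J^c}\|^2+\rho^{-2}\|(\widehat S+Y^k)_{J,J^c}\|^2.$$
By (10), $O_J^0\le|J|\sigma^2/\rho^2$. Apply (8) with
$$x=X^{k+1}_{J,J^c},\qquad z=Z^k_{J,J^c},\qquad u=(\widehat S+Y^k)_{J,J^c}/\rho.$$
Then $v=\omega(A^k)_{J,J^c}/\rho$, so $\langle x,v\rangle\le0$ by Proposition 3.1(b). By (4) and (6),
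$$\rho\langle z^+,u^+\rangle\ge\tfrac\lambda2\|z^+\|_1-\|S_{J,J^c}\|\,\|z^+\|.\tag{12}$$
Thus (8) and (9) give
$$O_J^{k+1}+\frac\lambda\rho\|Z^{k+1}_{J,J^c}\|_1\le O_J^k+\frac2\rho\|S_{J,J^c}\|\sqrt{O_J^{k+1}},\qquad\|X^{k+1}_{J,J^c}\|^2\le2O_J^k.\tag{13}$$
For $J=\{i\}$ we have $\|S_{J,J^c}\|\le U$, so $\sqrt{O_J^k}$ grows by at most $2U/\rho$ per step. Consequently,
$$\|X^k_{ij}\|\le\sqrt2\,(\sigma+2Uk)/\rho\qquad(i\ne j).\tag{14}$$

Put $\rho_0:=\max\{\sqrt r,\,4\sqrt q\,\sigma/\eta\}$, which is a constant multiple of $\sqrt r$.

- If $\rho\ge\rho_0$, then $\tau\le2\rho$, and the bound (14) is below $\eta$ for $k\le\eta\rho/(8U)$.
- If $\rho<\rho_0$, then $\tau\le Cr/(\rho+1)$. Proposition 3.2 gives $\|X_{ij}^k\|\le g\le\lambda<\eta$ for $k\le\lambda r/(256U(\rho+1))$.

In both cases,
$$\|X_{ij}^k\|<\eta\qquad\text{for all }i\ne j\text{ and }1\le k\le c\tau.\tag{15}$$

*Upper bounding the error on a block.* Let $\rho\ge1$. By Assumption 2.2, we can partition $[p]$ into *blocks*, each a union of connected components with at most $q$ nodes in total. For a block $J$ we have $K_{J,J^c}=S_{J,J^c}=0$. By (13), $O_J^k$ is nonincreasing in $k$, and
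$$\rho\sum_{l\ge1}\|Z^l_{J,J^c}\|_1\le q\sigma^2/\lambda\le Cr.\tag{16}$$

Apply (8) with
$$x=\Pi_J(X^{k+1}-K),\qquad z=\Pi_J(Z^k-K),\qquad u=\Pi_J(\widehat S+Y^k-S)/\rho,$$
and put $R^k:=\|z\|^2+\|u\|^2$. Proposition 3.1(c) gives $\langle x,v\rangle\le-\|x\|^2/\rho$.

By (12), the columns in $J^c$ contribute nonnegatively to $\langle z^+,u^+\rangle$. On the columns in $J$, both $u$ and $u^+$ have norm at most $\nu/\rho$ by (4) and (6), where $\nu:=3\lambda q/2\le\eta/10$. Since $z^+=x+u-u^+$,
$$-2\langle z^+,u^+\rangle\le2\Big(\|x\|+\frac{2\nu}\rho\Big)\frac\nu\rho\le\frac{\|x\|^2+5\nu^2}\rho.$$
We arrive at
$$R^{k+1}\le R^k-\|x-z\|^2-\|x\|^2/\rho+5\nu^2/\rho.\tag{17}$$

Initially, $R^0\le q+\nu^2+O_J^0\le C\tau/\rho$. Summing (17) and using convexity, the average $\bar X^T:=\frac1T\sum_{k=1}^TX^k$ satisfies
$$\|\Pi_J(\bar X^T-K)\|^2\le C\tau/T+5\nu^2.\tag{18}$$

For the last iterate, note that $R^k\le\|z\|^2+\nu^2+O_J^k$ and $\|z\|^2\le2\rho(\|x-z\|^2+\|x\|^2/\rho)$. Inserting these into (17) gives
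$$R^{k+1}\le\Big(1-\frac1{2\rho}\Big)R^k+\frac{11\nu^2+O_J^k}{2\rho}.$$
Hence $R^k\le C\tau/\rho$ for all $k$. Restarting the recursion at any $k_0\le k$ gives
$$R^k\le C(\tau/\rho)\,e^{-(k-k_0)/(2\rho)}+11\nu^2+O_J^{k_0}.$$
By (9), $\|x\|^2\le2R^k$. Since $11\nu^2\le0.11\eta^2$ and $\rho\log(\tau/\rho)\le\tau$, we conclude that
$$O_J^{k_0}\le\eta^2/8\quad\Longrightarrow\quad\|\Pi_J(X^T-K)\|<\eta\ \text{ for all }T\ge k_0+C\tau.\tag{19}$$
For $\rho\ge\rho_0$, the hypothesis of (19) holds already at $k_0=0$.

*Controlling the spectrum of the iterates.* It remains to verify the hypothesis of (19) for $1\le\rho<\rho_0$. Here we assume, as in [1], that at most $q$ nodes are non-isolated. These nodes form one block, and the other blocks are singletons.

Let $\mathcal B$ be the map that retains the diagonal blocks of a matrix. Put $Z^l_{\rm off}:=Z^l-\mathcal BZ^l$ and $Q^k:=\rho\sum_{l=1}^k(X^l-\mathcal BX^l)$. Then
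$$A^k-Q^k=\widehat S+\mathcal BY^k-\rho\mathcal BZ^k-\rho Z^k_{\rm off}-\rho\sum_{l=1}^kZ^l_{\rm off}.$$
At each frequency, every term on the right has spectral norm at most $Cr$:

- For $\widehat S$, this is (10).
- For the next two terms, use (6) and $\rho Z^k=\rho X^k+Y^{k-1}-Y^k$ (or $Z^0=I$).
- For the last two terms, (16) bounds the absolute row sums.

Fix a bound $b$ on $\|A^k[f]-Q^k[f]\|_2$, uniform in $k$ and $f$, with $\max\{r,2\rho\}\le b\le Cr$. Define $B_0:=b$ and $B_{k+1}:=B_k+6\rho b/B_k$. We show by induction that $\|Q^k[f]\|_2\le B_k-b$.

Write $B=B_k$. The induction hypothesis gives $\|A^k[f]\|_2\le B$. For $|a|\le B$,
$$h(a)\le2(B+1-a)/B,\qquad1-h(a)\le2(B+a)/B.$$
Both follow from $0<h\le1$, together with $h(a)\le1/a$ for $a>B/2$ and $h(a)=1$ for $a<-B/2$.

Since $X-I\preceq X-\mathcal BX\preceq X$ for $X=X^{k+1}$, these inequalities imply
$$\pm Q^{k+1}\preceq\pm\Big(1-\frac{2\rho}B\Big)Q^k+\frac{2\rho}B(B+b+1)I\preceq\Big(B-b+\frac{6\rho b}B\Big)I.$$
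This completes the induction. As $B_{k+1}^2\le B_k^2+30\rho b$, we have shown
$$\|A^k[f]\|_2\le B_k\le\sqrt{b^2+30k\rho b}.\tag{20}$$

*Decay of the cut energy.* Let $i$ be an isolated node. Let $\xi\in(0,\infty)^F$ minimize $\frac1F\sum_f(\widehat S_{ii}[f]\xi[f]-\log\xi[f])+\lambda\|\xi\|$, so that
$$1/\xi[f]=\widehat S_{ii}[f]+\lambda\xi[f]/\|\xi\|.$$
By (1) and (4), $\xi[f]\ge c$. Evaluating the equation at the largest entry of $\xi$ also gives $\xi[f]\le1/(1+\lambda/2)$ for all $f$.

Apply (8) with
$$x=(X^{k+1}-\xi I)e_i,\qquad z=(Z^k-\xi I)e_i,\qquad u=(\widehat S+Y^k-\xi^{-1}I)e_i/\rho,$$
and put $L_i^k:=\|z\|^2+\|u\|^2$. We have $\langle z^+,u^+\rangle\ge0$. Indeed, the off-diagonal entries are covered by (12), and the diagonal entry contributes $\rho^{-1}\langle Z_{ii}^{k+1}-\xi,\,Y_{ii}^{k+1}-\lambda\xi/\|\xi\|\rangle\ge0$ by (6).

For $|a|\le B_k$, the numbers $\alpha=h(a)-\xi[f]$ and $\beta=\omega(a)-1/\xi[f]$ satisfy
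$$\alpha\beta\le0,\qquad|\beta|\ge|\alpha|\ge c|\beta|/B_k.$$
There are two cases to check. If $m(a)=0$, then $\alpha=-h(a)\xi[f]\beta$ and $h(a)=1/\omega(a)\ge1/(B_k+\rho)$. If $m(a)>0$, then $\alpha=1-\xi[f]\ge c$ and $-\beta=m(a)+\alpha/\xi[f]\le B_k+C$.

By (20) and the spectral theorem, it follows that
$$-2\langle x,v\rangle\ge\|x\|^2/\rho+c\rho\|v\|^2/B_k.$$
Also $\rho^2\le CB_k$ and $L_i^k\le4(\|x\|^2+\|x-z\|^2+\|v\|^2)$. Hence (8) gives
$$L_i^{k+1}\le(1-c\rho/B_k)L_i^k.$$

Initially $L_i^0\le Cp$. Every entry across a cut between blocks has an isolated endpoint. So for every block $J$ and $k\rho\ge b$, (20) yields
$$O_J^k\le\sum_{i\text{ isolated}}L_i^k\le Cp^2e^{-ck\rho/B_k}\le Cp^2e^{-c\sqrt{k\rho/r}}.\tag{21}$$
The hypothesis of (19) therefore holds with $k_0=\lceil C(r/\rho)\log^2p\rceil$.

*The main result.* By Assumption 2.1, an error below $\eta$ in every entry gives exact recovery. Combining (15), (18), (19) and (21) proves the following.

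**Theorem 3.3.** *Consider a Gaussian process satisfying (1), parameters satisfying (2), and $p\ge CN$. With probability at least $1-\mathrm P\{E>\lambda/2\}-(p+2)e^{-N/2}$, the following statements hold simultaneously for all $\rho$, where $\tau=\rho+p/(N(\rho+1))$.*

*(a) For every CIG and every $\rho>0$, Algorithm 1 returns the empty graph for all $T\le c\tau$. So does thresholding the average $\bar X^T$.*

*(b) Under Assumptions 2.1 and 2.2 and for $\rho\ge1$, thresholding $\bar X^T$ returns $\mathcal E$ for all $T\ge C\tau$.*

*(c) Under Assumptions 2.1 and 2.2 and for $\rho\ge\rho_0$, where $\rho_0$ is a constant multiple of $\sqrt{p/N}$, Algorithm 1 returns $\mathcal E$ for all $T\ge C\tau$.*

*(d) Under Assumption 2.1, with at most $q$ non-isolated nodes and $\rho\ge1$, Algorithm 1 returns $\mathcal E$ for all $T\ge C\tau\log^2p$.*

Since $\tau\ge2\sqrt r-1$, parts (a) and (c) determine the optimal iteration count. For every nonempty graph satisfying the two assumptions, it is of exact order $\sqrt{p/N}$. This order is attained only when $\rho$ is also of order $\sqrt{p/N}$, even if $\rho$ is chosen after seeing the data.

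A fixed value such as $\rho=100$ needs at least order $p/N$ iterations. This does not conflict with the experiments of [1], which have $p<N$.

We have not optimized the constants, and we do not know whether the factor $\log^2p$ in (d) is needed. Schemes that vary $\rho$ during the run are not covered. Nor is preliminary screening into components [3, 13], which avoids the delay when it splits the problem into small pieces.

## 4. Variants of the Algorithm

For graphs with many edges, a polynomial delay persists for the zero start and without the constraint $X\preceq I$. The next bounds hold for every data set and all $\lambda,\eta,\rho>0$.

**Proposition 4.1.** *Start Algorithm 1 from $Z^0=\zeta I$ and $Y^0=0$, with $0\le\zeta\le1$. Then*
$$|\widehat{\mathcal E}_T|\le\frac{NT^2}{2\eta^2},\qquad\frac1T\sum_{k=1}^T|\widehat{\mathcal E}_k|\le\frac{N(\rho T+2)}{2\eta^2}.$$
*If the minimum with 1 in (5) is dropped, $\widehat S\succeq0$ and $\lambda\le1\le\rho$, then the first bound holds with an extra factor $9/\lambda^2$.*

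*Proof.* Mark by $\circ$ the iterates for the input $\widehat S=0$. They are multiples of $I$. Put $z=Z^k-Z_\circ^k$, $u=(Y^k-Y^k_\circ)/\rho$ and $t_k^2=\|z\|^2+\|u\|^2$. Then $t_0=0$, and $\langle z,u\rangle\ge0$ by (6).

Write $X^{k+1}-X_\circ^{k+1}=x_k+d_k$, where
$$x_k=h(A^k)-h(A_\circ^k+\widehat S),\qquad d_k=h(A^k_\circ+\widehat S)-h(A^k_\circ).$$
Each $d_k[f]$ has rank at most $N$ and spectral norm at most 1, so $\|d_k\|\le\sqrt N$.

Proposition 3.1(a) gives $\langle x_k,u+x_k-z\rangle\le-\|x_k\|^2/\rho$. By (9), and by (8) with $u^+=0$,
$$\|x_k\|\le t_k,\qquad\|x_k+u\|^2\le t_k^2-2\|x_k\|^2/\rho.$$
Since $t_{k+1}\le\|x_k+u+d_k\|$, we get $t_k\le k\sqrt N$ and then $t_{k+1}^2\le t_k^2-2\|x_k\|^2/\rho+(2k+1)N$. Therefore
$$\|X^T-X_\circ^T\|^2\le NT^2,\qquad\sum_{k=1}^T\|X^k-X_\circ^k\|^2\le\rho NT^2+2NT.$$
Each reported edge contributes at least $2\eta^2$ to the corresponding squared norm, which proves both bounds.

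Without the minimum in (5), Proposition 3.1(a) holds with right side 0, and $\|d_k\|\le\sqrt N\|X_\circ^{k+1}\|_2$. Applying (8) and (9) to the deviations of the scalar iteration from its fixed point $(Z,Y)=(1/\lambda,\lambda)$ gives $\|X_\circ^{k+1}\|_2\le3/\lambda$. The first bound follows as before. ∎

Thus a graph with at least $p/2$ edges, such as any connected graph, needs $T\ge\eta\sqrt{p/N}$. With $F=1$ and $\widehat S$ the sample covariance, the last statement applies to the standard ADMM for the i.i.d. graphical LASSO [2, Sec. 6.5].

Finally, the delay can be removed by clipping the square root in (5) instead of the eigenvalue. This continues $-\log$ quadratically outside $[1/U,1]$, and so changes the estimator. The contraction argument below is a special case of [7].

**Proposition 4.2.** *Take $\rho=U$ and replace $h$ in Algorithm 1 by*
$$\tilde h(a)=\frac{\chi(a)-a}{2U},\qquad\chi(a)=\min\{\sqrt{a^2+4U},\,U+1\}.$$
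*Under (1), (2), (4) and Assumptions 2.1 and 2.2, the output is $\mathcal E$ for all $T\ge2+(U+1)\log(4p/\eta)$.*

*Proof.* Put $V^k=Z^k+Y^k/U$. For $k\ge1$,
$$A^k=\widehat S-U\big(2\mathcal S_{\lambda/U}(V^k)-V^k\big),\qquad V^{k+1}=\frac{V^k}2+\frac{\chi(A^k)-\widehat S}{2U}.$$
The map $2\mathcal S_{\lambda/U}-\mathrm{id}$ is nonexpansive. The function $\chi$ is $\frac{U-1}{U+1}$-Lipschitz, and hence has the same constant on Hermitian matrices in the norm $\|\cdot\|$. So the iteration contracts by the factor $U/(U+1)$.

Its fixed point is obtained by taking the fixed points on the individual blocks, and setting $Z^*=0$ and $Y^*=-\widehat S$ between blocks. This is admissible by (4). In particular, $X^*=Z^*$ is block diagonal.

Proposition 3.1(a) holds for $\tilde h$ and $\tilde\omega(a)=a+U\tilde h(a)$. Indeed, they agree with $h$ and $\omega$ for $|a|\le U-1$, and have slopes $-1/(2U)$ and $1/2$ elsewhere. The matrix $S-UK$ is mapped to $K$ by $\tilde h$ and to $S$ by $\tilde\omega$. Comparing it with $A^*$ on a block $J$ gives
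$$\|(X^*-K)_{J,J}\|\le\|(\widehat S+Y^*-S)_{J,J}\|\le\nu\le\eta/10.$$

Since $\tilde h$ is $1/U$-Lipschitz, $\|X^{k+1}-X^*\|\le\|V^k-V^*\|$ for $k\ge1$, and $\|V^1-V^*\|\le\|I-X^*\|+2\|Y^*\|\le2p$. Hence $\|X^T-X^*\|\le2p\,e^{-(T-2)/(U+1)}\le\eta/2$, and every entry of $X^T-K$ has norm below $\eta$. ∎
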